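# Gradient Descent at the Edge of Stability Filters Out Adversarial Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosenfeld and Risteski observed that a few outliers with large, opposing signals drive the oscillations of gradient descent. They suggested that the oscillation in turn teaches the network to discount those signals. We prove a worst-case form of this suggestion. In a gated linear unit trained on the square loss with weight decay and warmup, the instability itself acts as the spectral filter of high-dimensional robust statistics. The training procedure never scores, clips or removes an example.

Suppose the labels are bounded, the inputs are heavy-tailed with finite covariance, and an adversary replaces an $\varepsilon$ fraction of the $n$ examples. If every example has its own slowly trained gate, then polynomially many steps of slightly perturbed gradient descent with step size $\eta$ reach squared error $O\big((\varepsilon+\frac{d+\log(1/\delta)}n)/\eta\big)$. At constant $\eta$, no estimator has a better dependence on $\varepsilon$. The term $\varepsilon/\eta$ is tight for this algorithm, and the instability is necessary: one pair of opposing groups forces constant error on every stable step-size schedule. The upper bound extends to shared gates with arbitrary features, provided they can single out the outliers.

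## 1 Introduction

Gradient descent (GD) on neural networks usually runs at the *edge of stability*. The sharpness, or top Hessian eigenvalue, rises to $2/\eta$, and the iterates oscillate (Cohen et al., 2021). Most theory for this regime asks why training survives it. Rosenfeld and Risteski (2023) asked which data produce it. They traced the oscillation to small paired groups of examples that share a large feature and disagree about its label.

They also saw that the embedding of such a feature shrinks during oscillation, while it keeps growing at very small step sizes. They proposed that oscillation is a regularizer, and asked whether its benefit can be separated from the instability. Their theorems end where the oscillation begins.

We identify this regularizer in a gated version of their two-layer model. Efficient algorithms for estimation from corrupted data commonly repeat three steps: find the top eigenvector of a weighted covariance, downweight each point according to its squared projection on that vector, and stop when the top eigenvalue is small (Klivans et al., 2009; Diakonikolas et al., 2016). An unstable run of GD performs all three steps, with $2/\eta$ as the stopping threshold.

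**Summary of contributions.** Our main result is that GD on this network is a robust estimator with dimension-free contamination error and sub-Gaussian confidence under heavy tails (Theorem 3.1). It follows from an analysis of the whole trajectory that allows arbitrary gate features and any number of unstable eigenvalues (Theorem 3.2). We then show that the same network, objective and data defeat every stable schedule (Theorem 4.1), and that the worst-case error has order exactly $\varepsilon/\eta$ (Corollary 4.2). For GD on this model, the benefit and the instability therefore cannot be separated.

## 2 Characterizing Outliers and Their Gates

Rosenfeld and Risteski deliberately leave "outlier" undefined. We let an adversary define it. After seeing the $n$ training examples $(x_i,y_i)\in\mathbb R^d\times[-1,1]$, the adversary replaces up to $\varepsilon n$ of them by arbitrary points of the same space. Opposing groups of any magnitude are special cases.

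A network can discount an example only if it can change how strongly that example is represented. Their model is $c\cdot\langle b,x\rangle$ with one scalar $c$. We let $c$ depend on the example through fixed *gate features* $\varphi_i$:

$$a_i=\langle b,x_i\rangle,\qquad c_i=1+\langle u,\varphi_i\rangle,\qquad z_i=c_ia_i,\qquad r_i=z_i-y_i .$$

Here $z_i$ is the output and $c_ix_i$ is the embedding. The objective and its Hessian in $b$ are

$$L(b,u)=\frac1{2n}\sum_i r_i^2+\frac\lambda2\|u\|^2,\qquad H(u)=\frac1n\sum_i c_i^2x_ix_i^\top .$$

We call the gates **free** if $\varphi_i$ is $\sqrt n$ times the $i$th basis vector of $\mathbb R^n$. Then $\|u\|^2=\frac1n\sum_i(c_i-1)^2$, and the prediction on a new input is $\langle b,x\rangle$. This idealizes a gating branch wide enough to treat each training example separately.

## 3 Understanding the Effect of Instability

The first two subsections are informal. The third states the results.

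### 3.1 Intuition for Why Oscillation Is a Filter

With the gates frozen, the displacement $w$ of $b$ from the least-squares solution obeys $w\leftarrow(I-\eta H)w$. If $\lambda_{\max}(H)>2/\eta$, this is the power method, and $w$ grows along the top eigenvector with alternating sign. Averaging the update of a free gate over $\pm w$ produces the extra term

$$\Delta c_i\propto-\langle w,x_i\rangle^2c_i .$$

This is the filter's downweighting step. It continues until $\lambda_{\max}(H)\le2/\eta$.

Now let $O$ be any set of $\varepsilon n$ examples, and let $g_O$ be their contribution to $\nabla_bL$. Cauchy–Schwarz gives

$$\|g_O\|^2\le\lambda_{\max}(H)\cdot\frac1n\sum_{i\in O}r_i^2. \tag{1}$$

Instability bounds the first factor by about $2/\eta$. The gates bound the time average of the second by $O(\lambda\varepsilon)$, because a persistently large output closes its gate. Hence no small group can sustain a large gradient.

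### 3.2 Illustrating with One Pair of Opposing Groups

Place $\varepsilon n$ examples at $Mv$, for a unit vector $v$, and label half of them $+1$ and half $-1$. They create a valley of curvature $\varepsilon M^2$ around $\langle b,v\rangle=0$. If $M\gg1/\varepsilon$, the remaining data cannot pull $b$ out of it. On the valley floor the outliers' outputs are nearly zero, so their gates receive almost no gradient and stay open.

Once $\eta\varepsilon M^2>2$, the floor becomes unstable. The two groups' losses alternate and their gates close. When $d\gg1/\varepsilon^2$, these outliers can have the same norm as a typical input.

### 3.3 Theoretical Analysis

Throughout, $C$ denotes a sufficiently large absolute constant, and $\|v\|_A^2=v^\top Av$.

**Model.** Before corruption, the examples are i.i.d. with $|y|\le1$, and $\Sigma_0=\mathbb E\,xx^\top$ satisfies $2\mu I\preceq\Sigma_0\preceq I/2$. For a small absolute constant $\theta$, fixed in the proof, let $K\ge1$ satisfy

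$$\mathbb E\big[\langle v,x\rangle^2\,\mathbf 1\{|\langle v,x\rangle|>K\}\big]\le\theta\quad\text{whenever }\|v\|_{\Sigma_0}=1 .$$

Every distribution with finite covariance has such a $K$. For Gaussians it is an absolute constant.

The target is what the same network would learn from unlimited clean data. Minimizing over a free gate gives the loss

$$\psi(a,y)=\min_c\tfrac12\big[(ca-y)^2+\lambda(c-1)^2\big]=\frac{\lambda(a-y)^2}{2(\lambda+a^2)} .$$

Let $b^\circ$ be any minimizer of $\mathcal R(b)=\mathbb E\,\psi(\langle b,x\rangle,y)$.

**Setup.** Starting from $b_0=0$ and $u_0=0$, we run

$$b_{t+1}=b_t-\eta_t\nabla_bL(b_t,u_t)+\xi_t,\qquad u_{t+1}=u_t-\gamma\eta_t\nabla_uL(b_t,u_t). \tag{2}$$

Apart from the perturbation $\xi_t$, this is ordinary GD in the coordinates $(b,u/\sqrt\gamma)$. *Sharpness* refers to the Hessian in these coordinates.

Fix $\eta\le1/8$. Let $N\ge2$ be an integer bounding $n,d,\lambda,1/\mu,1/\eta$ and all $\|x_i\|,\|\varphi_i\|$. Put $h=N^{-C_*}$ for a sufficiently large absolute integer $C_*$, and set

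$$\gamma=h^{33},\qquad \eta_t=\min\{\eta,\;N^{-2}+\gamma t\}.$$

Let $T$ be any integer between $\gamma^{-2}$ and $e^{1/(10h)}$. The $\xi_t$ are drawn independently, after the data are fixed, from the uniform distribution on the ball of radius $\gamma/T$. We run $2T$ steps, so the perturbations have total length at most $2\gamma$. We write $\operatorname{avg}$ for the mean over $T\le t<2T$.

**Results.**

**Theorem 3.1 (Gradient descent is a robust estimator).** *Let the gates be free, let $\lambda\ge CK^6$, and suppose*
$$\alpha:=\varepsilon+\frac{d+\log(1/\delta)}n\le\frac1{C\lambda}.$$
*With probability at least $1-5\delta$, the sharpness is at most $(2+1/N)/\eta_t$ at every step, and*
$$\operatorname{avg}\|b_t-b^\circ\|_{\Sigma_0}^2\le\frac{C\lambda\alpha}{\eta\mu}.$$

By convexity, the averaged iterate satisfies the same bound. The magnitude of the outliers affects only the training parameters. Taking $\varepsilon=0$ and $n\to\infty$ shows that $b^\circ$ is unique. For Gaussian inputs labeled by a halfspace through the origin, symmetry then makes $b^\circ$ a multiple of the true normal vector.

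We deduce Theorem 3.1 from a statement about a fixed dataset with arbitrary gate features. Split the examples into inliers $G$ and outliers $O$, with $|O|\le\varepsilon n$. Let $\Sigma=\frac1n\sum_Gx_ix_i^\top$, and let $J$ be $L$ with the terms in $O$ deleted. We compare the run with a reference network $(b^*,u^*)$, whose quantities carry a star. Its distance from stationarity on the inliers is measured by

$$\zeta^2=\|\nabla_bJ(b^*,u^*)\|^2+\|\nabla_uJ(b^*,u^*)\|^2/\lambda .$$

For some $\rho,\omega\in(0,1)$ and $B\ge1$, and a large absolute constant $C_0$, assume:

* **(A1) The inliers are spread out.** We have $\mu I\preceq\Sigma\preceq I$ and $\frac1n\sum_G\varphi_i\varphi_i^\top\preceq I$. Every $S\subseteq G$ with $|S|\le\rho n$ satisfies $\frac1n\sum_Sx_ix_i^\top\preceq\omega\Sigma$.
* **(A2) The reference ignores the outliers.** On $O$, $c_i^*=0$. On $G$, $\frac12\le c_i^*\le2$ and $|a_i^*|\le B$. If the gates are free, up to $\rho n$ *exempt* inliers may instead satisfy only $|c_i^*|\le2$ and $|z_i^*|\le\sqrt\lambda$.
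* **(A3) The parameters are small enough.** We have $\zeta\le1$ and $\|u^*\|^2+B^2/\lambda\le\omega^2\rho/C_0$. Also $\omega\le\eta\mu/C_0$. For free gates, $\omega\le1/C_0$ suffices.

**Theorem 3.2 (Arbitrary gates).** *Under (A1)–(A3), the following hold with probability at least $1-e^{-N}$.*

1. *The sharpness is at most $(2+1/N)/\eta_t$ for all $t\le2T$.*
2. $\operatorname{avg}\big[\|b_t-b^*\|_\Sigma^2+\lambda\|u_t-u^*\|^2\big]\le C(\varepsilon+\zeta^2+1/N)/(\eta\mu)$.
3. *For free gates, the one-step output changes $\Delta z_i$ satisfy*
$$\operatorname{avg}\frac1n\sum_{i\in G}(\Delta z_i)^2\le2\eta\operatorname{avg}\frac1n\sum_{i=1}^n(\Delta z_i)^2+\frac1N .$$

Proofs are in Appendix B.

### 3.4 Additional Findings

**The dependence on $\varepsilon$ is optimal.** Already for $d=1$, with $K$ and $\mu$ constant, every estimator has squared error $\Omega(\varepsilon)$ with constant probability on some distribution in our model. We prove this in Appendix B.4.

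**The oscillation is concentrated on the outliers.** By part 3 of Theorem 3.2, the outliers carry at least three quarters of the squared output change, up to an additive $1/N$. This holds however few they are. It supports the heuristic of Rosenfeld and Risteski, who find outliers by ranking one-step changes in loss.

**One shared gate can suffice.** Suppose a single gate feature equals $\varepsilon^{-1/2}$ on the outliers and zero elsewhere, like a detector for a sky background. Take $u^*=-\sqrt\varepsilon$, and let $b^*$ be the least-squares fit to the inliers. Then $\zeta^2=\lambda\varepsilon$. Under (A1)–(A3), GD recovers that fit to squared error $O((\lambda\varepsilon+1/N)/(\eta\mu))$.

## 4 The Interplay of Robustness and Step Size

The loss $\psi$ is bounded, so one might credit Theorem 3.1 to the objective. The next result shows that the objective is not enough.

Let the gates be free, and let all labels lie in $[-y_0,y_0]$ with $y_0\le1$. The initial loss is then at most $y_0^2/2$. Consider (2) with *any* $\gamma>0$ and *any* step sizes. Call the run **stable** if, at every step, the sharpness is at most $1.9/\eta_t$ and the loss is at most $y_0^2$. Put $C_1=10^4$.

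**Theorem 4.1 (Stable training stays in the valley).** *Suppose $\lambda\ge C_1$ and the inliers satisfy $\Sigma\preceq I$. Let there be $\varepsilon n$ outliers, all with input $Mv$, where $\|v\|=1$ and $M\ge C_1y_0/\varepsilon$. Label half of them $y_0$ and half $-y_0$. Then every stable run with $\sum_t\|\xi_t\|\le1/(2M)$ satisfies $|\langle b_t,v\rangle|\le1/M$ for all $t$.*

The same proof covers gradient flow. It also allows any constant below $2$ in place of $1.9$, after enlarging $C_1$.

**Corollary 4.2 (The step size sets the error).** *In the setting of Theorem 3.1, let $x\sim\mathcal N(0,I/2)$ and $y=y_0\operatorname{sign}\langle v,x\rangle$, and let $\varepsilon n$ be a positive even integer. Corrupt the sample as in Theorem 4.1, with $M=C_1y_0/\varepsilon$. Each of the following holds with probability at least $1-6\delta$.*

1. *If $y_0=1$, every run covered by Theorem 4.1 has $\|b_t-b^\circ\|_{\Sigma_0}^2\ge1/72$ for all $t$. Whenever the bound in Theorem 3.1 is below $1/72$, the run of that theorem has sharpness above $1.9/\eta_t$ at some step.*
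2. *If $\varepsilon\le\eta\le1/(8C_1^2)$ and $y_0^2=\varepsilon/(8C_1^2\eta)$, the run of Theorem 3.1 has $\|b_t-b^\circ\|_{\Sigma_0}^2\ge\varepsilon/(C\eta)$ for all $t\le2T$.*

Thus, for fixed $K,\lambda,\mu$ and large $n$, the worst-case squared error has order $\varepsilon/\eta$ throughout this range of step sizes.

Depth is needed as well. With all gates frozen at $1$, every $b$ with loss at most $1$ has $\langle b,v\rangle^2\le2/(\varepsilon M^2)$, whatever algorithm produced it.

## 5 Discussion and Future Work

Related work is discussed in Appendix A.

**Warmup.** Warmup is known to push networks toward lower curvature (Gilmer et al., 2022). Here that effect has a statistical meaning. Raising $\eta_t$ lowers the filter's threshold gradually, so the network can close the gates of very large outliers without diverging.

**Limitations.** The gates must learn polynomially more slowly than $b$. The resulting running time is a large polynomial, so the theorems explain a mechanism and do not give a practical algorithm. The guarantee against arbitrary corruption uses free gates. The target $b^\circ$ is the network's own clean solution, which generally differs from the least-squares solution. The proof also uses a small perturbation, because exactly symmetric data can keep GD on an unstable subspace.

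**Other losses.** Under cross-entropy, a confidently misclassified example has a large gradient and almost no curvature, so (1) has no direct analogue. We leave that case, and fully trained deep features, open.

## 6 Conclusion

Outliers with opposing signals make gradient descent oscillate. In a gated linear unit, that oscillation limits their influence, even when an adversary chooses them. The step size determines how much influence remains, and stable schedules do not provide the same protection.

## A Related Work

**The edge of stability.** The view of oscillation as a power iteration that feeds back to reduce sharpness is due to Damian et al. (2023). Cohen et al. (2025) and Berthier (2026) give heuristic and formal descriptions with several unstable eigenvalues. MacDonald et al. (2025) and MacDonald and Vidal (2026) analyze GD near a manifold of minima. Litman (2026) relates the threshold $2/\eta$ to summed one-step loss changes, a device we also use.

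The closest model to ours is that of Liu et al. (2025). They prove self-stabilization for a two-dimensional version of the Rosenfeld–Risteski model, with one coordinate clipped. Ahn et al. (2023) and Lu et al. (2024) prove benefits of oscillation in specific data models. Kwag et al. (2026) show experimentally that the edge of stability acts selectively on coherent groups of outliers. These works do not give guarantees under adversarial contamination.

**Robust estimation.** Diakonikolas et al. (2019) and Jambulapati et al. (2021) combine optimization with an explicit spectral filter. Cheng et al. (2020) apply gradient descent to an objective that explicitly contains a spectral norm. For Gaussian regression with condition number $\kappa$, Adil et al. (2026) obtain squared error $O(\varepsilon\kappa)$ from a number of samples nearly linear in $d$. They give statistical query evidence that this is optimal for efficient algorithms with subquadratically many samples. At $\eta=1/8$ our bound has the same form, although our label model and target differ.

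Per-example variables that induce a bounded loss are classical (Black and Rangarajan, 1996), and learned per-example output scales appear in Saxena et al. (2019). Obtaining sub-Gaussian confidence by treating the tail of a sample as contamination follows Diakonikolas et al. (2020) and Lugosi and Mendelson (2021).

## B Proofs of Theoretical Results

We begin with the quantities to be tracked. Assume (A1)–(A3) until the end of Appendix B.1.

For vectors indexed by examples, products are entrywise and $\langle p,q\rangle_S=\frac1n\sum_{i\in S}p_iq_i$. No subscript means $S=[n]$. Parameter vectors and gradients carry the Euclidean norm. Write $g=\nabla_bL=g_G+g_O$, and

$$e=c-c^*,\qquad D=a-a^*,\qquad F=\|D\|_G^2=\|b-b^*\|_\Sigma^2,\qquad Q=\|ea\|^2+\lambda\|u-u^*\|^2 .$$

Note that $ea=z$ on $O$. Let $A_t=\eta_tH(u_t)$ and $\beta_t=1+\|b_t\|^2$. The symbol $\Delta$ denotes a one-step increment.

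The letter $P$ denotes a factor bounded by an absolute power of $N$, which may change between occurrences. These powers do not depend on $C_*$, so we may assume $Ph\le1/(100N)$ for each of them. The constants $C$ in Lemmas B.1 and B.2 do not depend on $C_0$. By (A3), $B$, $1/\omega$ and $1/\rho$ are at most $\lambda\le N$.

Call a time **regular** if
$$\|u-u^*\|^2\le\omega^2\rho,\qquad\gamma\|b\|^2\le h^6,$$
and, when the gates are free, $\max_i|c_i|\le2$. At a regular time $\|u\|\le1$, and (2) gives

$$\|\Delta u\|+\|\Delta A\|\le P\gamma\beta_t\le Ph^6,\qquad\beta_{t+1}\le P\beta_t . \tag{3}$$

**Lemma B.1.** *At a regular time, $H\succeq\Sigma/8$, and*

$$\langle\nabla_uL,u-u^*\rangle\ge Q/2-C(\varepsilon+\zeta^2+\omega F), \tag{4}$$

$$F\le CQ+C(\|g_G\|^2+\zeta^2)/\mu . \tag{5}$$

*Proof.* Since $\|e\|_G\le\|u-u^*\|\le\omega\sqrt\rho$, at most $\rho n$ inliers have $|e_i|>\omega$. Let $S$ consist of these and the exempt inliers. By (A1), $\frac1n\sum_Sx_ix_i^\top\preceq2\omega\Sigma$. On $G\setminus S$ we have $c_i\ge\frac12-\omega$, which gives $H\succeq\Sigma/8$.

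We claim that
$$\|eD\|_G^2\le2Q+C\omega F,\qquad\|(1+|z^*|)D\|_G^2\le C\lambda\omega F .$$
If no inlier is exempt, the first bound follows from $eD=ea-ea^*$ and $B^2\le\lambda$. Otherwise the gates are free, so $|e_i|\le4$ and $\|eD\|_G^2\le\omega^2F+32\omega F$. For the second bound, non-exempt inliers have $(1+|z_i^*|)^2\le9B^2\le\lambda\omega$, and exempt inliers contribute at most $4\lambda\omega F$.

Splitting $G$ into $S$ and its complement in the first term below, and using Cauchy–Schwarz, we obtain

$$\langle|e|,D^2\rangle_G+\langle|e|,(1+|z^*|)|D|\rangle_G\le C\big(\omega F+\sqrt{\omega FQ}\big). \tag{6}$$

The identity $ra=ea^2+r^*a^*+D(c^*D+2z^*-y)$ gives

$$\langle\nabla_uL,u-u^*\rangle=Q-\langle y,ea\rangle_O+\langle\nabla_uJ^*,u-u^*\rangle+\langle e,D(c^*D+2z^*-y)\rangle_G .$$

The two middle terms have absolute value at most $\sqrt{\varepsilon Q}$ and $\zeta\sqrt Q$. The last is controlled by (6). Young's inequality gives (4).

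Similarly, $cr-c^*r^*=(c^*)^2D+c^*eD+c\,ea+er^*$, so

$$\langle g_G-\nabla_bJ^*,b-b^*\rangle=\|c^*D\|_G^2+\langle c^*e,D^2\rangle_G+\langle ea,c^*D+eD\rangle_G+\langle e,r^*D\rangle_G .$$

The right side is at least $F/5-C(\omega F+\sqrt{FQ}+Q)$. The left side is at most $(\|g_G\|+\zeta)\sqrt{F/\mu}$. Since $\omega$ is small, (5) follows. ∎

Let $Y=\|z\|_O^2$ for free gates and $Y=\|ea\|^2$ otherwise. In both cases $\|z\|_O^2\le Y\le Q$. Define

$$U=\|r\|^2-4Y,\qquad W=\|u-u^*\|^2+\frac\gamma{16}\big(\|b\|^2+\eta_tU\big).$$

The next lemma needs no bound on the sharpness.

**Lemma B.2.** *At a regular time,*

$$\frac{\Delta\|u-u^*\|^2}{\gamma\eta_t}\le-Q+C(\varepsilon+\zeta^2+\omega F)+Ph^6\beta, \tag{7}$$

$$\Delta U\le-\eta_t\|g\|^2+8Y+Ph^6\beta, \tag{8}$$

$$\frac{\Delta W}{\gamma\eta_t}\le-\frac\lambda2\|u-u^*\|^2-\frac{\|z\|^2}{20}+CB^2 . \tag{9}$$

*If times $0,\dots,t$ are regular and $\gamma\|b_{t+1}\|^2\le h^6$, then $t+1$ is regular.*

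*Proof.* Expanding the square and using (4) gives (7). The second-order term is at most $P\gamma\beta^2\le Ph^6\beta$.

Put $p_i=\eta_t\langle g,x_i\rangle$. By (3), the next values of $z$ and $ea$ are within $Ph^6\sqrt\beta$ of $c(a-p)$ and $e(a-p)$. Hence

$$\Delta\|r\|^2=-2\eta_t\|g\|^2+\|cp\|^2+O(Ph^6\beta). \tag{10}$$

For general gates,
$$\|cp\|^2\le2\|c^*p\|^2+2\|ep\|^2\le8\eta_t^2\|g\|^2+4\|ea\|^2+4\|e(a-p)\|^2 .$$
For free gates,
$$\|cp\|^2\le4\eta_t^2\|g\|^2+2\|ca\|_O^2+2\|c(a-p)\|_O^2 .$$
Since $\eta_t\le1/8$, both bounds are at most $\eta_t\|g\|^2+4Y_t+4Y_{t+1}+Ph^6\beta$. This proves (8).

Next, $2\langle g,b\rangle=2\langle r,z\rangle\ge\|z\|^2-1$, so
$$\Delta\|b\|^2/\eta_t\le1-\|z\|^2+\eta_t\|g\|^2+Ph^6\beta .$$
Add this inequality and (8), each divided by $16$, to (7). The terms in $\|g\|^2$ cancel, and the change of $\eta_t$ contributes at most $P\gamma\beta$. Thus
$$\Delta W/(\gamma\eta_t)\le-Q/2-\|z\|^2/16+C+C\omega F+Ph^6\beta .$$
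Assumptions (A1) and (A2) give $\|b^*\|_\Sigma^2\le2B^2$. As $\|z\|^2=\|b\|_H^2\ge\|b\|_\Sigma^2/8$, we have $F\le16\|z\|^2+4B^2$ and $\beta\le P(1+\|z\|^2)$. This proves (9).

For the last claim, $W$ is within $Ph^6$ of $\|u-u^*\|^2$ through time $t+1$. So (9) gives $W_{j+1}\le(1-\gamma\eta_j\lambda/2)W_j+C\gamma\eta_jB^2$ for $j\le t$. Therefore
$$\|u_{t+1}-u^*\|^2\le\|u^*\|^2+CB^2/\lambda+Ph^6\le\omega^2\rho .$$

Finally, a free gate obeys

$$c_i\leftarrow(1-q_i)c_i+q_i\,\frac{\lambda+y_ia_i}{\lambda+a_i^2},\qquad q_i=\gamma\eta_t(\lambda+a_i^2). \tag{11}$$

At a regular time $q_i\le1$, and the fraction always lies in $[-2,2]$. So $|c_i|\le2$ is preserved. ∎

It remains to control the size of the oscillation. Set
$$R=h^{-11},\qquad k=h^{-5},\qquad\ell=h^{-17}.$$
Call a time $s$ **calm** if times $0,\dots,s$ are regular, $\|b_s\|\le R$, and $A_s\preceq(2+h^4)I$.

**Lemma B.3 (Spikes stay small).** *If $s$ is calm, then every $t\in[s,s+\ell]$ is regular and satisfies $\|u_t-u_s\|\le h^3$. Moreover, $\sum_{s\le t<s+\ell}\gamma\beta_t\le1$.*

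*Proof.* We argue by induction. Suppose the first two claims hold on $[s,t)$, where $s<t\le s+\ell$. By (3), $\gamma\beta_t\le Ph^6$ and $\|u_t-u_s\|\le2h^3$. Hence $\|A_t-A_s\|$ and $|W_t-W_s|$ are at most $Ph^3$. Summing (9), and using $\gamma\ell=h^{16}$, gives

$$\sum_{s\le j<t}\gamma\beta_j\le P(h^3+\gamma\ell)\le Ph^3 . \tag{12}$$

Let $\bar u=(1-2h^4)u_s+2h^4u^*$. For $j\in[s,t]$ we have $\eta_jH(u_s)\preceq(2+2h^4)I$ and $\eta_jH(u^*)\preceq I/2$. Each function $u\mapsto v^\top H(u)v$ is convex, so $\eta_jH(\bar u)\preceq2I$.

Fix $j\in[s,t)$ and let $\bar z$ be the output of $(b_j,\bar u)$. We have $b_{j+1}=(I-A_j)b_j+O(P)$. Up to additive errors of size $P(\sqrt{\beta_j}+\gamma\beta_j^2)$,

$$\begin{aligned}
\gamma^{-1}\Delta\|u-\bar u\|^2&=-2\eta_j\langle z,z-\bar z\rangle\le\eta_j(\|\bar z\|^2-\|z\|^2)\le b^\top(2I-A)b,\\
\Delta\|b\|^2&=-b^\top A(2I-A)b,\\
\Delta\big[b^\top(2I-A)b\big]&=-b^\top A(2I-A)^2b .
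\end{aligned}$$

By Lemma B.1, $A_j\succeq mI$ with $m=\mu/(8N^2)$. Define
$$V=2\|u-\bar u\|^2+\gamma\|b\|^2+\frac\gamma m\,b^\top(2I-A)b .$$
The main terms in the resulting bound on $\Delta V$ add up to
$$\gamma\,b^\top(2I-A)^2(I-A/m)\,b\le0 .$$
By (12) and Cauchy–Schwarz, the errors add up to at most
$$P\sum_j\big(\gamma\sqrt{\beta_j}+\gamma^2\beta_j^2\big)\le P\big(\sqrt{h^{16}h^3}+h^6h^3\big)\le Ph^9 .$$
Also $V_s\le P(h^8+\gamma R^2)\le Ph^8$. Hence $V_t\le Ph^8$.

Since $2I-A_t\succeq-Ph^3I\succeq-(m/2)I$, we have $V_t\ge2\|u_t-\bar u\|^2+\gamma\|b_t\|^2/2$. Therefore $\gamma\|b_t\|^2\le Ph^8\le h^6$ and $\|u_t-u_s\|\le Ph^4\le h^3$. Lemma B.2 shows that $t$ is regular, which closes the induction. The last claim follows from (12). ∎

The next argument adapts the coupling that Jin et al. (2017) use for saddle points.

**Lemma B.4 (Excess sharpness causes a spike).** *For each $s\ge1$, the event*
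$$\|u_s\|\le1,\qquad\lambda_{\max}(A_s)>2+h^4,\qquad\max_{s\le t\le s+k}\|b_t\|\le R$$
*has probability at most $4dR(T/\gamma)e^{-1/(2h)}$.*

*Proof.* Condition on all perturbations except $\xi_{s-1}$. This fixes $u_s$ and $A_s$. Let $v$ be a top eigenvector of $A_s$, and put $\Lambda=\lambda_{\max}(A_s)-1=\|I-A_s\|$.

Take two values of $\xi_{s-1}$ in the event that differ by a multiple of $v$. In both runs, induction gives $\|u_t-u_s\|\le Pk\gamma R^2=Ph^6$ throughout the window. Let $p_j$ and $w_j$ be the differences between the two runs' values of $b$ and $u$ at time $s+j$.

On $\{\|b\|\le R,\|u\|\le2\}$ we have $\|\nabla^2_{bu}L\|\le PR$ and $\|\nabla^2_{uu}L\|\le PR^2$. Thus $w_0=0$ and
$$\|w_{j+1}\|\le(1+P\gamma R^2)\|w_j\|+P\gamma R\|p_j\| ,$$
which gives $\|w_j\|\le Pk\gamma R\max_{i\le j}\|p_i\|$. It follows that
$$\|p_{j+1}-(I-A_s)p_j\|\le Ph^6\|p_j\|+PR\|w_j\|\le\frac1{4k}\max_{i\le j}\|p_i\| .$$

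By induction, $\|p_j-(I-A_s)^jp_0\|\le\Lambda^j\|p_0\|/2$ for $j\le k$. As $p_0$ is parallel to $v$, we get $\Lambda^k\|p_0\|/2\le\|p_k\|\le2R$. Hence $\|p_0\|\le4Re^{-1/(2h)}$.

The event therefore meets each line parallel to $v$ in a set of at most this length. The volume of a $(d-1)$-ball of radius $\gamma/T$ is at most $dT/\gamma$ times that of the $d$-ball of the same radius. Fubini's theorem finishes the proof. ∎

### B.1 Proof of Theorem 3.2

Extend the run beyond time $2T$ for the purpose of the proof. By a union bound and $T\le e^{1/(10h)}$, with probability at least $1-e^{-N}$ the event in Lemma B.4 occurs for no $s\le2T+\ell$. Assume this from now on.

*Part 1.* Time $0$ is calm. If $s\le2T$ is calm, Lemma B.3 shows that at most $1/(\gamma R^2)=h^{-11}$ times in $[s,s+\ell)$ have $\|b_t\|>R$. The interval $(s,s+\ell)$ contains more than $h^{-11}$ disjoint blocks of $k+1$ consecutive times. So one block contains no such time. Its first time is calm, since the event in Lemma B.4 does not occur there.

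Repeating this argument, every $t\le2T$ is regular and satisfies $A_t\preceq(2+Ph^3)I$. In the coordinates $(b,u/\sqrt\gamma)$, the Hessian blocks other than $H$ have norm at most $P(\sqrt{\gamma\beta}+\gamma\beta)\le Ph^3$. This proves part 1.

*Part 2.* On $[T,2T)$ we have $\eta_t=\eta$. Averaging (7)–(10) leaves boundary terms of size at most $P/(\gamma T)\le h$. In particular, (9) gives $\operatorname{avg}\beta\le P$. Put $\tau=\varepsilon+\zeta^2+1/N$. Then (7) and (8) give

$$\operatorname{avg}Q\le C(\tau+\omega\operatorname{avg}F),\qquad\eta\operatorname{avg}\|g\|^2\le8\operatorname{avg}Y+\tau . \tag{13}$$

By (1) and part 1, $\eta\|g_O\|^2\le6(Y+\varepsilon)$. Since $g_G=g-g_O$, inequality (5) yields

$$\operatorname{avg}F\le C\operatorname{avg}Q+\frac{C(\operatorname{avg}Y+\tau)}{\eta\mu}. \tag{14}$$

For general gates, use $Y\le Q$ and substitute (13). Because $\omega\le\eta\mu/C_0$, the resulting multiple of $\operatorname{avg}F$ can be absorbed on the left.

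For free gates, $\Delta c_i=-\gamma\eta\,(r_ia_i+\lambda(c_i-1))$. The inequalities $2r_iz_i\ge z_i^2-1$ and $c_i(1-c_i)\le1/4$ give
$$\Delta\|c\|_O^2/(\gamma\eta)\le-Y+2\lambda|O|/n+Ph^6\beta .$$
The coordinates of $\nabla_uJ^*$ indexed by $O$ equal $-\lambda/\sqrt n$, so $\lambda|O|/n\le\zeta^2$. Hence $\operatorname{avg}Y\le2\tau$, and $\omega\le1/C_0$ suffices for the absorption in (14).

In both cases $\operatorname{avg}F\le C\tau/(\eta\mu)$. Then (13) bounds $\operatorname{avg}Q$, which proves part 2.

*Part 3.* Averaging (10) gives $\operatorname{avg}\|cp\|^2=2\eta\operatorname{avg}\|g\|^2+O(h)$. For free gates, $\|cp\|_G^2\le4\eta^2\|g\|^2$. The claim follows because $\|\Delta z+cp\|\le Ph^6\sqrt\beta$. ∎

### B.2 Proof of Theorem 3.1

We construct a set $G$ and a reference network satisfying (A1)–(A3). Set
$$\omega=1/C_0,\qquad\theta=\omega/15,\qquad\rho=\theta/K^2 .$$
From here on, $C$ may depend on the absolute constant $C_0$. Let $\tilde x_i=\Sigma_0^{-1/2}x_i$ be the whitened inputs before corruption.

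**Step 1: a large subset with nearly the right covariance.** We use the barrier method of Batson et al. (2012), with random shifts as in Srivastava and Vershynin (2013).

Start with the matrix $S=0$ and the number $m=\theta n$, and scan the sample in order. We maintain $S\prec mI$ and $\operatorname{tr}\Gamma\le\alpha/\theta$, where $\Gamma=(mI-S)^{-1}$. Both hold initially. For the next point, put $q=\tilde x^\top\Gamma^2\tilde x/\operatorname{tr}\Gamma^2$. Accept the point if
$$\tilde x^\top\Gamma\tilde x\le\theta\quad\text{and}\quad q\le\theta^2/\alpha .$$
On acceptance, add $s=(1+5\theta)q$ to $m$, and add $\tilde x\tilde x^\top$ to $S$.

Since $s\|\Gamma\|\le2\theta$, the shift lowers $\operatorname{tr}\Gamma$ by at least $s\operatorname{tr}\Gamma^2/(1+2\theta)$. By the Sherman–Morrison formula, the rank-one update then preserves $S\prec mI$ and raises the trace by at most $q\operatorname{tr}\Gamma^2/(1-\theta)$. The increase is no larger than the decrease, so both invariants persist.

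Given the past, Markov's inequality bounds the rejection probability by $2\alpha/\theta^2$. By a Chernoff bound, at most $4\alpha n/\theta^2$ points are rejected, except with probability $e^{-\alpha n}\le\delta$.

Let $q'$ equal $q$ on acceptance and $0$ otherwise. It lies in $[0,\theta^2/\alpha]$ and has conditional mean at most $1$. By convexity, the conditional mean of $e^{\alpha q'/\theta}$ is at most $e^{\alpha(1+\theta)/\theta}$. Thus $\sum q'\le(1+2\theta)n$, except with probability $e^{-\alpha n}$. The final value of $m$ is then at most $(1+9\theta)n$.

Let $G$ consist of the accepted examples that the adversary leaves unchanged, and let $O$ be its complement. We have shown that

$$|O|\le C\alpha n\le\rho n,\qquad\frac1n\sum_G\tilde x_i\tilde x_i^\top\preceq(1+9\theta)I . \tag{15}$$

**Step 2: assumption (A1).** We use a standard consequence of symmetrization, the contraction principle and Talagrand's inequality (Boucheron et al., 2013, Chapters 11–12). Let $Z_i\in\mathbb R^d$ be i.i.d. with $\mathbb EZZ^\top\preceq I$. Let $\chi$ be bounded and $1$-Lipschitz, with $\chi(0)=0$. Then, with probability at least $1-\delta$,

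$$\sup_{\|v\|=1}\Big|\frac1n\sum_i\chi(\langle v,Z_i\rangle)-\mathbb E\chi(\langle v,Z\rangle)\Big|\le C\big(\sqrt\alpha+\alpha\|\chi\|_\infty\big). \tag{16}$$

Apply this to $Z=\tilde x$ and $\chi(s)=\min(s^2,K^2)/(2K)$. By the definition of $K$, for every unit $v$,
$$\frac1n\sum_i\min(\langle v,\tilde x_i\rangle^2,K^2)\ge1-2\theta .$$
Deleting $O$ and any further $\rho n$ indices lowers the left side by at most $2\rho K^2=2\theta$.

Together with (15), this gives $\Sigma_0/2\preceq\Sigma\preceq2\Sigma_0$. It also shows that any $\rho n$ inliers contribute at most $13\theta\Sigma_0\preceq\omega\Sigma$. Free gates satisfy the condition on the $\varphi_i$, so (A1) holds.

**Step 3: assumption (A2).** If $\|v\|_{\Sigma_0}=1$, the definition of $K$ implies $\Pr(|\langle v,x\rangle|>1/2)\ge1/(2K^2)$. If $|a|\ge10K$, then $\psi(a,y)\ge\min(\lambda,a^2)/5\ge20K^2$. Hence $\|b\|_{\Sigma_0}\ge20K$ implies $\mathcal R(b)\ge10>\mathcal R(0)$. So a minimizer exists, and $\|b^\circ\|_{\Sigma_0}\le20K$.

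Take $b^*=b^\circ$. Set $c_i^*=0$ on $O$, and on $G$ use the optimal gate
$$c_i^*=\frac{\lambda+y_ia_i^*}{\lambda+(a_i^*)^2}.$$
On $G$ we then have
$$|c_i^*|\le2,\qquad|z_i^*|\le\sqrt\lambda/2+1\le\sqrt\lambda,\qquad\lambda(c_i^*-1)^2\le(a_i^*-y_i)^2 .$$
Put $B=30K/\sqrt\rho$. Since $\|a^*\|_G^2\le800K^2$, at most $\rho n$ inliers have $|a_i^*|>B$, and we declare them exempt. The others have $|c_i^*-1|\le(B+1)/\sqrt\lambda\le1/2$. So (A2) holds.

**Step 4: assumption (A3).** The bounds above give
$$\|u^*\|^2+B^2/\lambda\le C\alpha+CK^4/\lambda\le\omega^2\rho/C_0 .$$
The gradient $\nabla_uJ^*$ vanishes on $G$, so $\|\nabla_uJ^*\|^2/\lambda=\lambda|O|/n\le C\lambda\alpha$.

At the optimal gate, $\partial_a\psi=c^*r^*$, which has absolute value at most $4\sqrt\lambda$. Define
$$Z=\partial_a\psi(\langle b^\circ,x\rangle,y)\,\tilde x/(4\sqrt\lambda).$$
Then $\mathbb EZZ^\top\preceq I$, and $\mathbb EZ=0$ because $b^\circ$ minimizes $\mathcal R$.

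Let $\chi$ truncate to $[-\alpha^{-1/2},\alpha^{-1/2}]$, so that $|s-\chi(s)|\le\sqrt\alpha\,s^2$. By (16), $|\frac1n\sum_i\chi(\langle v,Z_i\rangle)|\le C\sqrt\alpha$ for all unit $v$. By (15), deleting $O$ changes this sum by at most $C\sqrt\alpha$, and removing the truncation on $G$ changes it by at most $2\sqrt\alpha$. Therefore
$$\|\nabla_bJ^*\|=4\sqrt\lambda\,\Big\|\Sigma_0^{1/2}\,\frac1n\sum_GZ_i\Big\|\le C\sqrt{\lambda\alpha}.$$
Thus $\zeta^2\le C\lambda\alpha\le1$, and (A3) holds.

We used four events, each of failure probability at most $\delta$. Now apply Theorem 3.2 with outlier fraction $C\alpha$, noting that $1/N\le\alpha$ and $e^{-N}\le\delta$. ∎

### B.3 Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* We use an elementary fact. If $0\le q\le1.9$, $|f|\le f_0$ and $|s|\le20f_0$, then $|(1-q)s+qf|\le20f_0$.

The sharpness bounds every diagonal entry of the Hessian, so $q_i\le1.9$ in (11). The fact gives $|c_i|\le40$ at all times. Since $L\le y_0^2$, it follows that $|\langle g_G,v\rangle|\le60y_0$.

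Let $a=M\langle b,v\rangle$, and suppose $|a|\le1$ up to the current time. Applying the fact to $c_i-1$ in (11) gives $|c_i-1|\le40/\lambda$ on $O$. With a bar denoting the mean over $O$, the update of $a$ is

$$a\leftarrow(1-q)a+qf+M\langle\xi_t,v\rangle,\qquad q=\eta_t\varepsilon M^2\,\overline{c^2},\qquad f=\frac{\overline{cy}-\langle g_G,v\rangle/(\varepsilon M)}{\overline{c^2}} .$$

Here $q\le\eta_tv^\top Hv\le1.9$. Since $\bar y=0$ and $\overline{c^2}\ge1/2$, we have $|f|\le2(40/\lambda+60/C_1)\le1/40$.

Split $a$ by linearity into the parts driven by $f$ and by $\xi$. The first has absolute value at most $1/2$, by the fact. The second has absolute value at most $M\sum_t\|\xi_t\|\le1/2$, because $|1-q|\le1$. So $|a|\le1$ at the next step too. ∎

*Proof of Corollary 4.2.* We first bound $|\langle b^\circ,v\rangle|$ from below. If $\langle b,v\rangle=0$, then $\langle b,x\rangle$ is independent of $y$. Since $\psi(a,y_0)+\psi(a,-y_0)\ge y_0^2$, this gives $\mathcal R(b)\ge y_0^2/2$. On the other hand, $\psi\le(a-y)^2/2$ gives $\min\mathcal R\le(1-2/\pi)y_0^2/2$.

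Differentiation shows that $\sqrt\psi$ is $1$-Lipschitz in $a$. So $\sqrt{\mathcal R}$ is $1$-Lipschitz for $\|\cdot\|_{\Sigma_0}$. Comparing $b^\circ$ with its projection onto $v^\perp$ yields $|\langle b^\circ,v\rangle|\ge y_0/3$.

The standard Gaussian covariance bound gives $\Sigma\preceq I$ for the uncorrupted examples, with probability at least $1-\delta$. In both parts $y_0^2\ge\varepsilon$, so $1/M\le y_0/6$. Every run covered by Theorem 4.1 therefore has squared error at least $y_0^2/72$ at every step.

Now consider the run of Theorem 3.1, on the event where that theorem's proof applies. Its perturbations have total length at most $2\gamma\le1/(2M)$, and all its times are regular. Suppose its sharpness never exceeds $1.9/\eta_t$. By (3) and the bounds on the Hessian blocks in Appendix B.1, the sharpness is at most $1.95/\eta_t$ along each step. Writing $s$ for the step in the coordinates $(b,u/\sqrt\gamma)$, Taylor's theorem gives
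$$\Delta L\le\big(\|\xi_t\|\|s\|-\|s\|^2/40\big)/\eta_t\le10\|\xi_t\|^2/\eta_t .$$
The total increase is below $1/(2N)\le y_0^2/2$, so the run is stable and its error is at least $y_0^2/72$. This proves part 1.

In part 2, regularity gives $\eta_tH\preceq4\eta(1+\varepsilon M^2)I\preceq I$. So the sharpness does stay below $1.9/\eta_t$, and the error is at least $y_0^2/72=\varepsilon/(576C_1^2\eta)$. ∎

### B.4 Optimality of the Dependence on $\varepsilon$

Let $d=1$. With probability $1-\varepsilon/10$, let $(x,y)=(1/2,0)$. Otherwise let $(x,y)=(\sqrt{\theta/\varepsilon},\sigma)$, where $\sigma\in\{\pm1\}$ is unknown. Both distributions satisfy the model with $K=2$ and $\mu=1/10$.

We have $\mathcal R'(0)=-\sigma\sqrt{\theta\varepsilon}/10$. Also $|\mathcal R''|\le C$, because $|\partial_a^2\psi|\le C$. So every minimizer has $|b^\circ|\ge\sqrt\varepsilon/C$. Its sign is $\sigma$, since $\mathcal R(-\sigma b)>\mathcal R(\sigma b)$ for $b>0$.

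By Markov's inequality, with probability at least $0.9$ there are at most $\varepsilon n$ examples of the second kind. The adversary then sets their labels to zero, and the data carry no information about $\sigma$. For one value of $\sigma$, any estimator therefore has squared error at least $\varepsilon/C$ with probability at least $0.45$. ∎
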